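# THE PRICE OF A BRANCH: AN EXACT DEPTH–WIDTH LAW FOR NONLINEAR LOW-RANK BRANCHES IN RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ResLorB places a nonlinear branch of rank $r$ in front of every residual block. The branch has few parameters, but it adds a sequential nonlinearity to each block. We ask how many layers a branch-free network needs to reproduce it, and answer exactly for ReLU feed-forward blocks without attention or normalization. Consider $L$ blocks of $m$ neurons on a stream of dimension $d$, with $r,L$ fixed, $m\to\infty$ and $\log m\ll d\ll m$. Give the branch-free network $\omega m$ neurons per layer, unrestricted weights and arbitrary skip connections. The least depth at which it can approximate every such ResLorB network, under every input distribution with finite second moment, is
$$2L\ \text{ for } 1\le\omega<2^r,\qquad \lceil 3L/2\rceil\ \text{ for } 2^r<\omega<4^r,\qquad L+1\ \text{ for } \omega>4^r .$$
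With one layer fewer, the mean squared error on a suitable Boolean-labelled finite distribution stays above a constant independent of $m$. Thus a branch is worth a whole layer, then half a layer, and finally all branches together are worth one layer. Both transitions are sharp, even at rank one.

## 1 INTRODUCTION

Small nonlinear modules have become a popular way to strengthen residual networks. ResLorB (Anonymous, 2027; Wu et al., 2026) passes the input of each block through a rank-$r$ branch and leaves the residual path untouched. In language-model pretraining, it slightly outperforms a baseline with one more layer and also outperforms a baseline with more active experts (Anonymous, 2027, Appendix D.5).

These comparisons raise the question of an exchange rate between rank, depth and width. Counting sequential nonlinearities suggests that the branches double the depth. Counting neurons suggests that they are negligible. The accompanying theory compares one linear attention layer with and without a branch, so it does not decide between these views. Existing depth hierarchies do not decide either, because their hard functions use many neurons in every layer.

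In this work, we determine the exchange rate for ReLU feed-forward blocks. A branch has only $2^r$ activation patterns, so a wider layer can evaluate the block under all of them at once. The next layer must then select the right result. Selecting costs a factor $2^r$ in width, and so does guessing the next pattern. Doing both in one layer costs $4^r$. We prove that these costs cannot be reduced, and that intermediate widths buy nothing.

Our contributions, for fixed $r$ and $L$, are as follows:

1. We remove the branches at depth $\lceil 3L/2\rceil$ and width $(2^r+o(1))m$. When $d=o(m)$, we also remove them at depth $L+1$ and width $(4^r+o(1))m$.
2. For large $m$ and $d\ge C\log m$, we prove matching lower bounds, with constant squared error and no restriction on the competing weights.
3. We develop a rigidity argument for second-layer neurons, which shows that the costs of two consecutive branches multiply. It yields the plateau at $\lceil 3L/2\rceil$.

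## 2 RELATED WORK

**Low-Rank Branches.** Bottleneck modules appear in adapters (Houlsby et al., 2019), LAuReL (Menghani et al., 2025) and NOBLE (Smith, 2026). The theory of ResLorB follows Sun et al. (2025) and concerns the nonlinear features available to linear attention. We compare whole stacks with deeper and wider ones.

**Depth Separation.** Eldan & Shamir (2016) and Telgarsky (2016) proved exponential benefits of depth. Some width budget is needed, since two hidden layers of unlimited width simulate every ReLU network exactly (Brunck et al., 2026).

The closest result is the adjacent-depth hierarchy of Safran (2026b). At each fixed depth, it gives a network of width $O(d^4)$ that cannot be approximated with one layer fewer below width of order $2^d/d$. The proof creates $2^d$ copies of a hard function and finds one on which the competitor's first layer is affine. This first-layer collapse goes back to Safran et al. (2024), and Safran (2026a) combines it with a graph argument related to our clean sets. We use the same principle. However, a branch creates at most $2^r$ copies, far fewer than the competitor has neurons, so counting copies gives nothing here. To our knowledge, exact thresholds for removing layers of constant size, and the fractional plateau, are new.

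**Enumerating Activation Patterns.** Computing all cases and selecting afterwards is the idea of the carry-select adder (Bedrij, 1962). Villani & Schoots (2023) flatten a ReLU network by enumerating all of its regions. We enumerate only the patterns of at most two branches at a time.

## 3 PRELIMINARIES

### 3.1 ResLorB Networks

Let $\sigma$ be the ReLU. A ResLorB network with parameters $(L,m,r,d)$ maps $\mathbf x_1\in\mathbb R^d$ to $\mathbf x_{L+1}$ by
$$\tilde{\mathbf x}_l=\mathbf x_l+\mathbf W_l^2\sigma(\mathbf W_l^1\mathbf x_l),\qquad \mathbf x_{l+1}=\mathbf x_l+\mathbf U_l\,\sigma(\mathbf V_l\tilde{\mathbf x}_l+\mathbf b_l),\tag{1}$$
where $\mathbf W_l^1\in\mathbb R^{r\times d}$ and $\mathbf V_l\in\mathbb R^{m\times d}$. There is no attention or normalization.

### 3.2 Branch-Free Networks and Simulation

A *branch-free network* of depth $T$ and width $M$ has $T$ hidden layers of at most $M$ ReLU neurons each. Every pre-activation, and the output, is an arbitrary affine function of the input and all earlier layers. This includes residual networks with any stream dimension.

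We say that $(T,M)$ *simulates* $F$ if $\inf_g\mathbb E_\mu\|F-g\|^2=0$ for every distribution $\mu$ with finite second moment. The infimum is over branch-free networks of depth $T$ and width $M$, so the size may not grow with the accuracy.

## 4 OUR METHOD

### 4.1 From Activation Patterns to Branch-Free Layers

Freezing a branch to a pattern $D\in\{0,1\}^r$ makes it linear. The block activations then become
$$\mathbf h_l^D=\sigma\big(\mathbf V_l(\mathbf I+\mathbf W_l^2\,\mathrm{Diag}(D)\,\mathbf W_l^1)\mathbf x_l+\mathbf b_l\big),\tag{2}$$
which take one layer to compute. The following layer suppresses the wrong patterns with a large penalty.

**Theorem 1.** *Every ResLorB network with parameters $(L,m,r,d)$ is simulated by each of*
$$\big(2L,\ \max\{m,r\}\big),\qquad \big(\lceil 3L/2\rceil,\ 2^r(m+2r)\big),\qquad \big(L+1,\ 4^rm+2^r(2r+\min\{m,2d\})\big).$$

The construction and its proof are in Appendix A.

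### 4.2 Theoretical Analysis

For $\omega\ge1$, define
$$\tau(\omega)=\begin{cases}2L,&\omega<2^r,\\ \lceil 3L/2\rceil,&2^r\le\omega<4^r,\\ L+1,&\omega\ge4^r.\end{cases}$$

**Theorem 2.** *Fix $r,L\ge1$ and $\omega\ge1$. There are $c,C,m_0>0$, depending only on $r,L,\omega$, with the following property. For all $m\ge m_0$ and $d\ge C\log m$, there are an output coordinate $f$ of a ResLorB network with parameters $(L,m,r,d)$ and a finitely supported distribution $\mu$ such that $f\in\{0,1\}$ on the support and*
$$\mathbb E_\mu(f-g)^2\ge c$$
*for every branch-free network $g$ of depth less than $\tau(\omega)$ and width at most $\omega m$.*

The two theorems together give the exact law.

**Corollary 3.** *Fix $r,L\ge 1$ and $\omega\ge1$ with $\omega\notin\{2^r,4^r\}$. Let $d\ge C\log m$. If $4^r<\omega\le4^r+2^r$, assume also that $d=o(m)$. For all large $m$, the least $T$ such that $(T,\lfloor\omega m\rfloor)$ simulates every ResLorB network with parameters $(L,m,r,d)$ is $\tau(\omega)$.*

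For example, give each block a single branch neuron. Removing it requires doubling the depth unless the width is essentially doubled. Width $3.99m$ then permits exactly the same depth as width $2.01m$.

Theorem 2 is proved in Appendix B. Intuitively, the branch bends each of the $m$ block hyperplanes into $2^r$ pieces. A first layer with fewer than $2^rm$ neurons misses some pieces, and near them the competitor spends two layers on one block. A wider first layer can contain all the pieces. Its successor must then reproduce hyperplanes indexed by the patterns of two branches, and we show that one neuron can serve essentially only one pair of patterns.

### 4.3 Extensions

**Polynomial Width.** The bound $L+1$ in Theorem 2 also holds for width $m^a$, for any fixed $a\ge 1$, with constants depending on $r,L,a$. See Remark 11.

**Direct Injection.** Anonymous (2027) also tests the update $\mathbf x_{l+1}=\tilde{\mathbf x}_l+\mathbf U_l\sigma(\mathbf V_l\tilde{\mathbf x}_l+\mathbf b_l)$, which writes the branch into the stream. Both theorems hold for it unchanged. Our simulations already compute $\sigma(\mathbf W^1_l\mathbf x_l)$. In our hard network, each branch writes to a coordinate that neither the later blocks nor the output read.

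## 5 CONCLUSIONS

We determined how much depth replaces a nonlinear low-rank branch in wide ReLU residual networks. In the worst case and at fixed rank, the answer takes three values, with transitions at width multipliers $2^r$ and $4^r$. A vanishing fraction of the parameters can therefore be worth half of the depth, while a constant factor in width reduces that advantage to one layer.

# APPENDIX

## A PSEUDO-CODE AND PROOF OF THEOREM 1

Call a quantity *available* if it is an affine function of the input and the neurons computed so far. Let $K\ge1$ be a parameter.

**Algorithm 1** Guessing and selecting a branch pattern

- **Guess** (one layer, $2^rm+2r$ neurons). Given an available $\mathbf x_l$, let $\mathbf s=\mathbf W_l^1\mathbf x_l$. Compute all $\mathbf h_l^D$ in Eq. (2), all $\sigma(s_i)$ and all $\sigma(1/K-s_i)$. This makes available the candidates $\mathbf x_l+\mathbf U_l\mathbf h_l^D$ for $\mathbf x_{l+1}$ and the penalties
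$$e_D=\sum_{i:D_i=0}\sigma(s_i)+\sum_{i:D_i=1}\sigma(1/K-s_i).$$
- **Select** (one layer, $2^r$ neurons). Given available scalars $\ell_D$, return $\sum_D\sigma(\ell_D-K^2e_D)$.

*Proof.* The first simulation computes the branches and blocks one after another.

Fix an input and let $D^*_i=\mathbb 1[s_i>0]$. For all large $K$, we have $e_{D^*}=0$ and $e_D\ge1/K$ for $D\ne D^*$. Hence Select returns exactly $\sigma(\ell_{D^*})$ for large $K$, provided the $\ell_D$ are bounded in $K$.

It follows that the layer after Guess can compute any ReLU neuron of $\mathbf x_{l+1}$ with $2^r$ neurons. That layer can also make $\mathbf x_{l+1}$ available with $2^r\min\{m,2d\}$ neurons. It selects either the $m$ activations or the $2d$ coordinates of $\sigma(\pm\mathbf x_{l+1})$.

**Depth $\lceil 3L/2\rceil$.** Process two blocks in three layers. The first runs Guess for block $l$. The second selects $\mathbf x_{l+1}$ and the $r$ branch neurons of block $l+1$. The third computes the $m$ neurons of block $l+1$. An unpaired last block takes two layers.

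**Depth $L+1$.** Layer 1 runs Guess for block 1. For $1\le l<L$, layer $l+1$ selects $\mathbf x_{l+1}$ and runs Guess for block $l+1$, with every neuron implemented by Select. This uses $2^r\min\{m,2d\}+2^r(2^rm+2r)$ neurons. Layer $L+1$ selects $\mathbf x_{L+1}$.

By induction over the layers, both networks are exact at each input for all large $K$. The penalties are nonnegative, so every neuron is $O(1+\|\mathbf x_1\|)$ uniformly in $K$. Dominated convergence finishes the proof. □

## B PROOF OF THEOREM 2

We first define the hard network and the limiting objects attached to its competitors. We then prove the auxiliary results and assemble them.

### B.1 The Hard Network

Throughout, $r,L,\omega$ are fixed, $m$ is large, and $M=\lfloor\omega m\rfloor$. Set
$$\varepsilon=\begin{cases}1-\omega2^{-r},&\omega<2^r,\\ (1-\omega4^{-r})/3,&2^r\le\omega<4^r,\\ 1,&\omega\ge4^r,\end{cases}\qquad \delta=\min\{\varepsilon/\omega,\ 4^{-r-1}\}.$$

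We define $f_l:\mathbb R^{p_l}\to\{0,1\}$ backwards. Let $p_L=2$ and $f_L(u,y)=\mathbb 1[y+\sigma(u)>0]$. For $l<L$, put
$$p=p_{l+1},\qquad t=p+\lceil\log_2(M/\delta)\rceil,\qquad k=\lceil2^{r+4}t/\varepsilon\rceil,\qquad p_l=r+k+p.$$
All these numbers are $O(\log m)$, and $t\to\infty$. For $j\in[m]$, let $a_j=(1,j,\dots,j^{k-1})$ and $w_j=(1,j,\dots,j^{p-1})$. Any $k$ of the $a_j$ are linearly independent. A nonzero vector in $\mathbb R^p$ is orthogonal to at most $p-1$ of the $w_j$.

Write an input as $(v,z)$, with $v=(u,y)\in\mathbb R^r\times\mathbb R^k$ and $z\in\mathbb R^p$. Define
$$\xi_j(v)=a_j\cdot y+\sum_{i=1}^r\sigma(u_i),\qquad \Phi(v,z)=z+\sum_{j=1}^m\sigma(\xi_j(v))\,w_j,\qquad f_l=f_{l+1}\circ\Phi .$$

This is one ResLorB block. Its branch adds $\sum_i\sigma(u_i)$ to the first coordinate of $y$, and its neurons read $y$ and write to $z$. The last block forms $\varphi=y+\sigma(u)$ and writes $\sigma(\varphi)-\sigma(\varphi-1)$ to one extra coordinate, which is zero at the input. The resulting output $f$ equals $f_1$ wherever $\varphi\notin(0,1)$. Note that $\varphi$ is a positively homogeneous function of the network input.

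For $D\in\{0,1\}^r$, let $O_D$ be the open orthant where $u_i>0$ exactly when $D_i=1$. For $u\in O_D$, the function $\xi_j$ equals the linear form
$$\xi_{D,j}=a_j\cdot y+D\cdot u .$$
The $2^rm$ hyperplanes $H_{D,j}=\{\xi_{D,j}=0\}\subset\mathbb R^{p_l}$ are distinct. Call $v$ a *$D$-root* if $u\in O_D$ and $y=(-D\cdot u,0,\dots,0)$. All $\xi_j$ vanish at a $D$-root, and rational $D$-roots exist arbitrarily near $0$.

Finally, define the *lift*
$$P_q(v)=\Big(v,\ q-\sum_j\sigma(\xi_j(v))w_j\Big),\qquad\text{so that}\qquad f_l(P_q(v))=f_{l+1}(q).$$
The *slice at $v$* of a network $g$ is the network $q\mapsto g(P_q(v))$. It has the same depth and width.

### B.2 Sequences of Competitors

Since weights are unrestricted, we work with *sequences* $(g^\nu)_{\nu\ge1}$ of networks of width $M$ and common depth. A *family* is a finite list of sequences. We pass to common subsequences, finitely many times, without comment.

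The norm of an affine function is the Euclidean norm of its coefficients. A sequence $A^\nu$ of affine functions is either identically zero or has a *direction* $\bar A=\lim A^\nu/\|A^\nu\|$. If $\bar A(x)\ne0$, then $A^\nu$ has the sign of $\bar A(x)$ on a fixed neighbourhood of $x$ for all large $\nu$.

The *walls* of a sequence of networks are the zero hyperplanes of the directions of its first-layer pre-activations. There are at most $M$ walls, and they cut space into open cells. Given a cell, replace each first-layer neuron by its pre-activation or by zero, according to the sign of its direction there. The resulting *reduced sequence* has one layer fewer. It agrees with $g^\nu$ on each compact subset of the cell for large $\nu$.

A point is *1-flat* if it lies on no wall. It is *2-flat* if it is also 1-flat for the reduced sequence of its cell. Near a $j$-flat point, the sequence eventually agrees with one that has $j$ fewer layers.

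### B.3 Auxiliary Results

**Lemma 4** (Erdős, 1945). *If an affine function from $\{0,1\}^n$ to a real vector space vanishes on a fraction at least $\gamma$ of the cube, then it depends on at most $\gamma^{-2}$ coordinates.*

Indeed, with $s\ge1$ nonzero real coefficients, Erdős bounds the vanishing probability by $\binom{s}{\lfloor s/2\rfloor}2^{-s}\le s^{-1/2}$. For vector coefficients, apply a linear functional that is nonzero on all of them.

**Lemma 5** (Goldberg & Jerrum, 1995; Vapnik & Chervonenkis, 1971). *Let $\{\Theta_x\}$ be the fibres of a semialgebraic set, and let $\gamma>0$. There is $N$ such that, for every finitely supported distribution, some list of $N$ points of its support gives each $\Theta_x$ a frequency within $\gamma$ of its probability.*

The remaining lemmas concern a fixed level $l<L$ and a fixed family on $\mathbb R^{p_l}$.

**Lemma 6.** *Let $\Omega$ be a relatively open convex subset of a linear space $E$ of vectors $v$, with $u\in O_D$ throughout. Let $I\subset[m]$ have size $t$, and suppose that $\sigma(\xi_j)$ is linear on $\Omega$ for $j\notin I$. Suppose that the $\xi_{D,i}$, $i\in I$, are independent on $E$ and cut $\Omega$ into $2^t$ nonempty relatively open pieces. Take any $q$ and any $M$ hyperplanes with nonzero $z$-coefficient. For at most a fraction $\delta$ of the pieces, the lift under $P_q$ is contained in one of these hyperplanes.*

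*Proof.* Take a hyperplane $\alpha(v)+b\cdot z=0$ with $b\ne0$. Index the pieces by $S\in\{0,1\}^I$, with $S_i=1$ where $\xi_i>0$. On piece $S$, composing the equation with $P_q$ gives a fixed affine function minus $\sum_{i\in I}S_i(b\cdot w_i)\xi_{D,i}$.

Two pieces on which this vanishes identically can differ only at indices with $b\cdot w_i=0$. So there are at most $2^{p-1}$ such pieces, and $M2^{p-1-t}\le\delta$. □

A *labelled set* is a set $J\subset[m]$ with $|J|\le k/2$ and a label $D_j\in\{0,1\}^r$ for each $j\in J$. Write $J_D=\{j\in J:D_j=D\}$. The forms $\xi_{D_j,j}$, $j\in J$, are linearly independent.

**Lemma 7.** *Fix a labelled set $J$, a pattern $D$ and a vector $q$. There is a random rational point $v$, taking finitely many values, such that:*

1. *$u\in O_D$, $\xi_{D_j,j}(v)=0$ for $j\in J$, and $\xi_j(v)\ne0$ for $j\notin J_D$;*
2. *for each sequence, with probability at least $1-\delta$, every wall through $P_q(v)$ is defined by a linear combination of the $\xi_{D_j,j}$, $j\in J$.*

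*The point can be placed arbitrarily near $0$. If $J=J_D$, it can be placed arbitrarily near any $D$-root.*

*Proof.* Let $E=\{v:\xi_{D_j,j}(v)=0\text{ for all }j\in J\}$, and choose $I\subset[m]\setminus J$ of size $t$. Fix $u\in O_D$. The conditions $v\in E$ and $\xi_i(v)=0$ for $i\in I$ define a nonempty affine space of vectors $y$.

Since $|J|+t<k$, no $\xi_j$ with $j\notin I\cup J$ is constant on this space. For $j\in J\setminus J_D$, we have $\xi_j=(D-D_j)\cdot u>0$ on it. So it contains a point $v_0$ at which all $\xi_j$ with $j\notin I\cup J_D$ are nonzero. We can scale $v_0$ towards $0$. If $J=J_D$, a given $D$-root satisfies the equations, and we can take $v_0$ near it.

A small ball in $E$ around $v_0$ satisfies the hypotheses of Lemma 6. In each piece, choose a rational point whose lift lies on no wall of the family, except walls that contain the lift of the whole piece. Let $v$ be the point of a uniformly random piece.

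By Lemma 6, with probability at least $1-\delta$, every wall of a given sequence through $P_q(v)$ has zero $z$-coefficient. The equation of such a wall vanishes on a piece, and hence on $E$. This gives the second property. □

Call $J$ *clean* for a sequence if no wall is defined by a combination of the $\xi_{D_j,j}$ with two or more nonzero coefficients. The $y$-coefficient of a wall has at most one expression using at most $k/2$ of the $a_j$. A wall can therefore violate cleanliness only if $J$ contains two indices determined by that wall. For a uniformly random $J$ of given size, labelled in any way,
$$\Pr[J\text{ is not clean}]\le M(|J|/m)^2=o(1).\tag{3}$$

**Lemma 8.** *Suppose that, for a common pattern $D$, each sequence has at least $\varepsilon m$ indices $j$ for which $H_{D,j}$ is not a wall. Then arbitrarily near any $D$-root there is a rational $v$ such that $P_0(v)$ is 2-flat for at least half of the family.*

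*Proof.* Choose a uniformly random $J$ of size $\lceil2t/\varepsilon\rceil$, with all labels equal to $D$. For each sequence, Eq. (3) and Chebyshev's inequality show that with probability $1-o(1)$, the set $J$ is clean and contains a set $I$ of $t$ indices whose hyperplanes are not walls.

Draw $v_0$ from Lemma 7 with $q=0$. Take a ball around $v_0$ in the whole $v$-space. Make it so small that $u$ and the $\xi_j$, $j\notin J$, keep their signs, and that its lift meets no wall missing $P_0(v_0)$. The $\xi_j$, $j\in J$, cut the ball into open pieces indexed by $S\in\{0,1\}^J$.

In each piece, choose a rational $v_S$. Require its lift to avoid every wall of every reduced sequence, except walls that contain the lift of the whole piece. Choose $S$ uniformly.

Fix a sequence for which the events above and the second property of Lemma 7 hold. Its walls through $P_0(v_0)$ are among the $H_{D,j}$ with $j\in J\setminus I$. Condition on the bits of $S$ outside $I$. The part of the ball with these signs then lifts into a single cell.

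Apply Lemma 6 to that part and to the walls of the reduced sequence of that cell. Walls with zero $z$-coefficient cannot contain the lift of an open piece. Thus $P_0(v_S)$ is 2-flat with conditional probability at least $1-\delta$. The total probability is at least $1-2\delta-o(1)\ge1/2$, and averaging over the family proves the claim. □

For the next two lemmas, assume $2^r\le\omega<4^r$ and $l+2\le L$. Primes denote objects of level $l+1$. Let
$$\theta_{D',i}=(D',a_i',0)\in\mathbb R^p$$
be the coefficient vector of $\xi'_{D',i}$. The first entry of $a'_i$ is $1$, so two of these vectors are proportional only if they are equal.

Let $J$ be a labelled set with $|J_D|=3t$ for every $D$. For each pair $\pi=(D,D')$, suppose we are given a map $\Phi_\pi(v,z)=z+(\text{linear function of }v)$ and a sequence $A_\pi$ of affine functions. Suppose also that we are given sequences $A_j$, $j\in J$, that do not depend on $\pi$. For $S\in\{0,1\}^J$, set
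$$\Phi_{\pi,S}=\Phi_\pi+\sum_{j\in J_D}S_j\,\xi_{D,j}\,w_j,\qquad A_{\pi,S}=A_\pi+\sum_{j\in J}S_jA_j.\tag{4}$$
We say that $(\pi,S)$ is *served* if $A_{\pi,S}$ has direction $b\cdot\Phi_{\pi,S}$, where $b$ is a nonzero multiple of some $\theta_{D',i}$.

**Lemma 9.** *For large $m$, there is at most one $\pi$ such that $(\pi,S)$ is served for a fraction at least $\delta$ of the vectors $S$.*

*Proof.* Let $\pi=(D,D')$ be such a pair, and put $\kappa=72\delta^{-2}+2$. We show that there are $\lambda^\nu>0$ and a nonzero multiple $b$ of some $\theta_{D',i}$ such that
$$A_j^\nu/\lambda^\nu\ \longrightarrow\ \mathbb 1[j\in J_D]\,(b\cdot w_j)\,\xi_{D,j}\qquad\text{for all but }\kappa\text{ indices }j\in J.\tag{5}$$

**A common scale.** We may assume that the order of the norms $\|A^\nu_{\pi,S}\|$ does not depend on $\nu$. Let $\lambda_0^\nu>0$ be a median of these norms over the served $S$.

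For a fraction at least $\delta/2$ of all $S$, we have $A_{\pi,S}=O(\lambda_0)$ as $\nu\to\infty$. Apply Lemma 4 in the space of sequences modulo those that are $O(\lambda_0)$. It shows that $A_j=O(\lambda_0)$ for all but $4\delta^{-2}$ indices.

Let $G$ be the set of served $S$ with $\|A_{\pi,S}\|\ge\lambda_0$. Fix the exceptional bits so that $G$ still has density at least $\delta/2$ in the remaining subcube, and restrict $G$ to it. On this subcube, any two $A_{\pi,S}$ differ by $O(\lambda_0)$. Hence the norms for $S\in G$ have bounded ratios. Let $\lambda$ be one of them.

Along a subsequence, $B_S=\lim A^\nu_{\pi,S}/\lambda^\nu$ exists on the subcube and is affine in $S$. Let $b_S$ be its $z$-coefficient. For $S\in G$, the vector $b_S$ is a nonzero multiple of some $\theta_{D',i}$, and
$$B_S-b_S\cdot\Phi_\pi=\sum_{j\in J_D}S_j\,(b_S\cdot w_j)\,\xi_{D,j}.\tag{6}$$

**A common output direction.** Extend $(\xi_{D,j})_{j\in J_D}$ to a basis of the affine functions. Let $\alpha_j(S)$ be the coefficient of $\xi_{D,j}$ on the left of Eq. (6). It is affine in $S$, and it equals $S_j(b_S\cdot w_j)$ on $G$.

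Call a free bit $j$ *balanced* if $G$ has density at least $\delta/4$ in both halves $S_j=0$ and $S_j=1$. If $G$ has density $\gamma\ge\delta/2$, these two densities are $\gamma\pm\beta_j$, and Bessel's inequality gives $\sum_j\beta_j^2\le\gamma$. So at most $4/\gamma\le8/\delta$ bits are unbalanced. Since $|J_D|\ge2p+t$ and $t\to\infty$, we can choose $2p$ balanced bits in $J_D$.

For each chosen $j$, apply Lemma 4 to $\alpha_j$ on the half $S_j=0$, and to $\alpha_j-b_S\cdot w_j$ on the half $S_j=1$. It follows that $b_S\cdot w_j$ depends on at most $32\delta^{-2}+1$ bits.

Any bit on which $b_S$ depends affects $b_S\cdot w_j$ for at least $p+1$ of the chosen $j$. By double counting, $b_S$ depends on at most $64\delta^{-2}+2$ bits. Fix these too, keeping the density of $G$ at least $\delta/2$. Now $b_S=b$ is constant, and it is a nonzero multiple of some $\theta_{D',i}$.

**The jumps.** The expression $B_S-b\cdot\Phi_{\pi,S}$ is affine in $S$ and vanishes on $G$. By Lemma 4, it depends on at most $4\delta^{-2}$ free bits. Comparing the coefficients of the other free bits gives Eq. (5).

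**Uniqueness.** Suppose that Eq. (5) also holds for $\hat\pi=(\hat D,\hat D')$, with $\hat\lambda$ and $\hat b$. For large $m$, both limits hold at $3t-2\kappa\ge p$ or more indices of $J_D$. At one of these, $b\cdot w_j\ne0$. Therefore $\lambda/\hat\lambda$ has a finite limit $\zeta$.

If $\hat D\ne D$, then $\zeta=0$. By symmetry $\hat\lambda/\lambda\to0$ as well, which is impossible. So $\hat D=D$, and $\hat b\cdot w_j=\zeta\,b\cdot w_j$ at $p$ indices. Thus $\hat b=\zeta b$, which forces $\hat D'=D'$. □

**Lemma 10.** *There are a pattern $D'$, a rational $D'$-root $v'$ and a rational $v$, with $v$ and $v'$ arbitrarily near $0$, such that the following hold for a fraction at least $\varepsilon/2$ of the family. The point $P_{(v',0)}(v)$ is 1-flat. Moreover, at least $\varepsilon m$ of the hyperplanes $H'_{D',i}$ are not walls of the slice at $v$ of the reduced sequence.*

*Proof.* For each $D'$, fix a small rational $D'$-root and append zeros to obtain $q_{D'}\in\mathbb R^p$. Choose a uniformly random $J$ of size $3\cdot2^rt$, and label it so that $|J_D|=3t$ for every $D$. For each $\pi=(D,D')$, draw $v_\pi$ near $0$ from Lemma 7, with pattern $D$ and vector $q_{D'}$.

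Call a sequence *good* if $J$ is clean for it and the second property of Lemma 7 holds for all $\pi$. Each sequence is good with probability at least $1-4^r\delta-o(1)\ge1/2$.

Take a ball around each $v_\pi$ on which $u$ and the $\xi_j$, $j\notin J_D$, keep their signs. Make it so small that its lift under $P_{q_{D'}}$ meets no wall missing $P_{q_{D'}}(v_\pi)$. The forms $\xi_{D_j,j}$ cut it into open pieces $\Omega_{\pi,S}$, $S\in\{0,1\}^J$. For $v\in\Omega_{\pi,S}$, the map $\Phi$ has the form $\Phi_{\pi,S}$ of Eq. (4).

For a good sequence, each piece lifts into one cell, and the only walls that meet the lifted ball are among the $H_{D_j,j}$. Crossing $H_{D_j,j}$ switches exactly those first-layer neurons whose direction is proportional to $\xi_{D_j,j}$. This changes a given second-layer pre-activation by a sequence $A_j$ of affine functions that depends on neither $\pi$ nor $S$. Hence every second-layer neuron has pre-activations of the form $A_{\pi,S}$ in Eq. (4).

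Choose $(\pi,S)$ uniformly. By Lemma 9, each neuron serves it with probability at most $4^{-r}+\delta$. The expected number of serving neurons is therefore at most
$$\omega m(4^{-r}+\delta)\le(1-2\varepsilon)m.$$
By Markov's inequality, this number is at most $(1-\varepsilon)m$ with probability at least $\varepsilon$.

It remains to choose the slice. Write the direction of each nonzero $A_{\pi,S}$ as $\alpha(v)+b\cdot\Phi_{\pi,S}$, with $\alpha$ affine. Choose a rational $v\in\Omega_{\pi,S}$ at which every such $\alpha$, over all neurons of all good sequences, is nonzero unless it vanishes identically.

On the slice at $v$, the direction restricts to the nonzero function $q\mapsto\alpha(v)+b\cdot q$. It is therefore proportional to the direction of the restricted pre-activation. It defines $H'_{D',i}$ only if $\alpha\equiv0$ and $b$ is a nonzero multiple of $\theta_{D',i}$, that is, only if the neuron serves $(\pi,S)$.

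Each sequence thus has the two required properties with probability at least $\varepsilon/2$. Averaging over the family finishes the proof. □

### B.4 Completing the Proof

Say that a network *errs* at $x\in\mathbb R^{p_l}$ if it differs from $f_l(x)$ by more than $1/25$. Let $\mathrm{Hard}(l,T,\rho)$ be the following statement:

> For every family of depth $T$ on $\mathbb R^{p_l}$, every neighbourhood of $0$ contains a rational point at which, for infinitely many $\nu$, at least a fraction $\rho$ of the networks $g^\nu$ err.

*Proof of Theorem 2.* We prove these statements by backward induction and then convert them into a distribution.

**The last block.** We claim $\mathrm{Hard}(L,1,1/12)$. As in Mukherjee & Basu (2017), we use the fact that a first-layer neuron switches along an entire hyperplane.

Choose a small rational $s>0$ such that no wall other than $\{y=0\}$ meets the points $(u,0)$ with $u\in\{-3s,-s,s\}$. Choose a rational $0<\eta<s/2$ such that the same holds for the three segments $\{u\}\times[-2\eta,2\eta]$. Define
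$$\Delta_u(g)=2g(u,\eta)-g(u,2\eta)-2g(u,-\eta)+g(u,-2\eta),\qquad \Lambda=\Delta_{-3s}-2\Delta_{-s}+\Delta_s.$$

For a sequence of depth one, the reduced affine functions above and below $\{y=0\}$ differ by the same affine function $A^\nu$ at all three places. For large $\nu$, we have $\Delta_u(g^\nu)=A^\nu(u,0)$, and so $\Lambda(g^\nu)=0$. On the other hand, $\Lambda(f_L)=1-2+0=-1$.

The functional $\Lambda$ uses twelve points, and its coefficients have total absolute value $24$. So $g^\nu$ errs at one of these points. The pigeonhole principle gives the claim.

**One layer per block.** For every $\omega$,
$$\mathrm{Hard}(l+1,T,\rho)\ \Longrightarrow\ \mathrm{Hard}(l,T+1,\rho/2).\tag{7}$$
Indeed, Lemma 7 with $J=\emptyset$ and $q=0$ gives a small rational $v$ such that $P_0(v)$ is 1-flat for at least half of the family. Near $q=0$, the slices of these sequences eventually agree with sequences of depth $T$. Since $f_l(P_q(v))=f_{l+1}(q)$, the hypothesis applies in that neighbourhood.

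**Two layers per block.** If $\omega<2^r$, then
$$\mathrm{Hard}(l+1,T,\rho)\ \Longrightarrow\ \mathrm{Hard}(l,T+2,2^{-r-1}\rho).\tag{8}$$
The $H_{D,j}$ are distinct. So each sequence has a pattern $D$ for which at most $M/2^r\le(1-\varepsilon)m$ of them are walls. One pattern works for a fraction at least $2^{-r}$ of the family. Apply Lemma 8 near a small $D$-root, and slice as before.

**Three layers per two blocks.** If $2^r\le\omega<4^r$ and $l+2\le L$, then
$$\mathrm{Hard}(l+2,T,\rho)\ \Longrightarrow\ \mathrm{Hard}(l,T+3,\varepsilon\rho/4).\tag{9}$$
Lemma 10 removes one layer, near $q=(v',0)$, from a fraction $\varepsilon/2$ of the family. The resulting sequences satisfy the hypothesis of Lemma 8 at level $l+1$. Apply that lemma close enough to $v'$ that the new lift lies where the first reduction is valid. This removes two more layers from half of these sequences. Slicing again leaves the target $f_{l+2}$.

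Now iterate Eq. (8) when $\omega<2^r$, and Eq. (7) when $\omega\ge4^r$. In the middle range, iterate Eq. (9), after one use of Eq. (7) if $L$ is even. In each case we obtain $\mathrm{Hard}(1,\tau(\omega)-1,\rho)$, with $\rho>0$ depending only on $r,L,\omega$.

**A hard distribution.** We combine minimax with sampling in the dual class, as in Moran & Yehudayoff (2016). Let $\mathcal N$ be the class of networks on $\mathbb R^{p_1}$ of depth $\tau(\omega)-1$ and width $M$. It includes all shallower ones. The sets $\Theta_x$ of parameters that err at $x$ are the fibres of a semialgebraic set. Take $N$ from Lemma 5 with $\gamma=\rho/2$.

There is a finite set $X$ of rational points such that, among any $N$ networks, at least $\rho N$ err at some common point of $X$. Otherwise, enumerate the rational points, and for each $\nu$ choose $N$ networks violating this on the first $\nu$ points. These would form a family contradicting $\mathrm{Hard}(1,\tau(\omega)-1,\rho)$.

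By Lemma 5, every finitely supported distribution on $\mathcal N$ errs at some point of $X$ with probability at least $\rho/2$. There are only finitely many error patterns on $X$. The minimax theorem for finite games therefore gives a distribution $\mu$ on $X$ under which every $g\in\mathcal N$ errs with probability at least $\rho/2$. Hence
$$\mathbb E_\mu(f_1-g)^2\ge\rho/1250 .$$

Both $f_1$ and $\mathcal N$ are invariant under positive dilations of the input. Dilate $X$ so that $\varphi\notin(0,1)$ on it. Then $f=f_1$ on the support. Padding with zeros covers every $d\ge p_1+1$, and $p_1=O(\log m)$. □

**Remark 11.** *The bound $L+1$ uses only the last-block argument and Eq. (7). Neither uses $M=O(m)$. Taking $M=\lfloor m^a\rfloor$, $\varepsilon=1$ and $\delta=4^{-r-1}$ keeps $p_1=O(\log m)$ and proves the first extension in Section 4.3.*

## C LIMITATIONS AND FUTURE DIRECTIONS

First, the law concerns worst-case expressivity at fixed rank and depth. The hard distribution depends on $\omega$, is obtained nonconstructively, and has an uncontrolled range of scales. The simulations use large weights and may need a wider residual stream. The results do not predict the loss of trained models with ranks in the hundreds.

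Second, Corollary 3 leaves open the threshold values $\omega=2^r$ and $\omega=4^r$. When $d$ is not $o(m)$, it also leaves open the interval $4^r<\omega\le4^r+2^r$.

Third, the lower bound relies on layers being piecewise affine. Whether a similar law holds with attention, normalization or SwiGLU remains open.
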